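\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}}
\newcommand{\pf}{\par\noindent Proof. }
\newcommand{\fin}{\ $\bullet$\par\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Moments of tridiagonal random matrices\\[2mm]
and rotations of a closed walk}

\vspace{8mm}
Claude. Autonomous unpublished manuscript

\vspace{8mm}
{\large\bf Abstract}
\end{center}

We give a short proof of the formula of Cicuta, Contedini and Molinari for the
averaged traces of powers in the ``$q$-roots of unity'' model of tridiagonal
random matrices, for every positive integer $q$. The formula counts closed walks
on the line. Starting a walk at its highest site and erasing its first and last
steps gives a two-term recursion, from which the count follows at once. No prior
enumeration of Dyck paths is needed. The argument gives the averaged traces at
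every finite matrix size, as well as their normalized limit.

\section{Introduction}

Random tridiagonal matrices have served as models of disordered chains since the
work of Dyson \cite{dyson}. Non-Hermitian versions drew wide attention after
Hatano and Nelson \cite{hatano}, and Feinberg and Zee \cite{fz} proposed two in
which the hopping amplitudes are random signs or random phases. Cicuta,
Contedini and Molinari \cite{ccm} placed both in one family. Its $N\times N$
matrix $M$ has the nonzero entries
\begin{equation}
M_{j,j+1}=x_j,\qquad M_{j+1,j}=1\qquad (1\le j<N),
\label{model}
\end{equation}
where the $x_j$ are independent and uniform on the $q$-th roots of unity. The
sign model is the case $q=2$.

Their main result evaluates the moments. For positive integers
$n_1,\dots,n_t$ with sum $k$, put
\begin{equation}
S_{[n_1,\dots,n_t]}=\frac{2k}{n_1}\prod_{i=1}^{t-1}
\binom{qn_i+qn_{i+1}-1}{qn_{i+1}} .
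\label{S}
\end{equation}

\head{Theorem} \cite{ccm}: For all positive integers $q$ and $k$,
\begin{equation}
c_k:=\lim_{N\to\infty}\frac1N\langle\tr M^{2qk}\rangle
=\sum_{t=1}^{k}\ \sum_{\substack{n_1+\dots+n_t=k\\ n_i\ge1}}
S_{[n_1,\dots,n_t]} ,
\label{main}
\end{equation}
while $\langle\tr M^p\rangle=0$ if $2q$ does not divide $p$. Moreover, $c_k$ is
the number of walks of $2qk$ steps $\pm1$, from the origin back to the origin,
in which the number of visits to every other site is divisible by $q$.

\medskip
The content of the theorem is the count of closed walks that cross each bond a
prescribed number of times. In \cite{ccm} the walks are built one level at a
time, first above the starting site and then below it, and the resulting
products are summed over the position of that site. The first of these stages
is the classical enumeration of Dyck paths by their steps at each level; see
\cite{flajolet,ccm2}. The same numbers later appeared in the Hofstadter model
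\cite{ow} and in exclusion statistics \cite{op}. They can also be extracted from
the BEST theorem on Euler circuits \cite{best}, or, through
$\log\det=\tr\log$, from the expansion of powers of the independence polynomial
of a path \cite[Corollary 3.2]{rv}.

The simplest earlier proof known to us, and the closest to ours, is that of Gan,
Ouvry and Polychronakos \cite[Sect.~4.2]{gop}. It has two stages. The walks
starting at their lowest site are enumerated level by level, and a cyclic
rotation of the steps then accounts for the other starting sites.

Our observation is that the rotation makes the first stage unnecessary. A walk
that starts at its highest site has its first and last steps forced. Erasing
them, and applying the rotation argument to both the original and the shortened
walks, expresses each count as an explicit multiple of a single smaller count.
This is eq.~(\ref{rec}) below. There is no decomposition into excursions, no
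distribution of objects among places and no generating function, and the only
fact used about binomial coefficients is $b\binom ab=a\binom{a-1}{b-1}$. The
rotation argument is the one in \cite{gop}, and erasing the two end steps is a
standard operation on Dyck paths \cite[Sect.~2]{ccm2}. Our contribution is only
to show that these two operations suffice.

Sect.~2 gives, for completeness, brief proofs of the spectral statements of
\cite{ccm}. The theorem is proved in Sect.~3, independently of Sect.~2 and of
the works cited.

\section{The model with roots of unity}

The arguments of this section are condensed forms of those in \cite{ccm}. Write
$x_j=z_j^2$, with the $z_j$ independent and uniform on the $2q$-th roots of
unity. If $D=\operatorname{diag}(1,z_1,z_1z_2,\dots)$, then $J=DMD^{-1}$ has the
nonzero entries $J_{j,j+1}=J_{j+1,j}=z_j$. Let $\rho$ be the averaged eigenvalue
distribution of $M$, or equivalently of $J$, for fixed $q$ and $N$.

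\head{Proposition 1}: The distribution $\rho$ is invariant under $E\to E^*$ and
$E\to e^{i\pi/q}E$, and hence under $E\to-E$.
\pf Conjugating the entries of $J$, or multiplying them by $e^{i\pi/q}$,
preserves the law of $J$.\fin

\head{Proposition 2}: Every eigenvalue lies in the convex hull of the $2q$
points $2e^{i\pi l/q}$, $0\le l<2q$.
\pf If $Ju=Eu$ and $\|u\|=1$, then
\[
E=u^\dagger Ju=\sum_{j=1}^{N-1}2z_j\,a_j,\qquad
a_j=\operatorname{Re}(u_j^*u_{j+1}).
\]
Since $\sum_j|a_j|\le\frac12\sum_j(|u_j|^2+|u_{j+1}|^2)\le1$, the eigenvalue is
a convex combination of $0$ and the points $\pm2z_j$, which all lie in the
hull.\fin

\head{Proposition 3}: For integers $a,b\ge0$, the moment
$\int E^a(E^*)^b\,d\rho$ vanishes unless $2q$ divides $a-b$.
\pf By Proposition 1 the moment is unchanged on multiplication by
$e^{i\pi(a-b)/q}$.\fin

\section{The moments and counting closed walks by rotation}

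A closed walk of length $p\ge1$ is a sequence of integers $(s_0,\dots,s_p)$ with
$|s_{j+1}-s_j|=1$ and $s_p=s_0$. Translate it so that its lowest site is $0$,
and let $t$ be its highest site. Its \emph{profile} is $m=(m_1,\dots,m_t)$,
where $m_i\ge1$ is the number of steps $i-1\to i$. As the walk is closed, $m_i$
is also the number of steps $i\to i-1$, so $p=2(m_1+\dots+m_t)$. We set
$m_0=m_{t+1}=0$. Counting departures shows that the walk is at the site $v$ at
exactly $m_v+m_{v+1}$ of the times $0,\dots,p-1$.

Let $W(m)$ be the number of closed walks with lowest site $0$ and profile $m$,
\emph{the starting site being free}.

\head{Counting the closed walks with a given profile}. We claim that
\begin{equation}
w(m):=\frac{W(m)}{p}
=\frac1{m_1}\prod_{i=1}^{t-1}\binom{m_i+m_{i+1}-1}{m_{i+1}} .
\label{count}
\end{equation}
\pf Let $W_v(m)$ be the number of these walks that start at $v$, for
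$0\le v\le t$. The rotation $(s_0,\dots,s_p)\mapsto(s_1,\dots,s_p,s_1)$ permutes
the $W(m)$ walks, so at each time exactly $W_v(m)$ of them are at $v$. Summing
over the times $0,\dots,p-1$ gives $p\,W_v(m)=(m_v+m_{v+1})W(m)$, that is,
\begin{equation}
W_v(m)=(m_v+m_{v+1})\,w(m).
\label{rot}
\end{equation}

Suppose $p\ge4$, and let $m'$ be $m$ with its last entry lowered by one, and
dropped if it becomes zero. A walk starting at the highest site has the form
$(t,t-1,\dots,t-1,t)$. Erasing its two ends leaves a walk of profile $m'$
starting at $t-1$, and attaching $t$ at both ends is the inverse operation. Thus
$W_t(m)=W_{t-1}(m')$, which by (\ref{rot}) reads
\begin{equation}
\boxed{\;m_t\,w(m)=(m_{t-1}+m_t-1)\,w(m')\;}
\label{rec}
\end{equation}

The right side of (\ref{count}) obeys the same recursion. For $t=1$ the
recursion becomes $1=1$, and for $t\ge2$ it is $b\binom ab=a\binom{a-1}{b-1}$
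applied to the last factor. Finally, for $p=2$ the only walks are $(0,1,0)$ and
$(1,0,1)$, so both sides of (\ref{count}) equal $1$. The claim follows by
induction on $p$.\fin

\head{Proof of the theorem}. By (\ref{model}), $\tr M^p$ is a sum over the
closed walks of length $p$ in $\{1,\dots,N\}$, in which each step $j\to j+1$
carries a factor $x_j$. The $x_j$ are independent, and $\langle x_j^a\rangle$ is
$1$ if $q$ divides $a$ and $0$ otherwise. Hence a walk contributes $1$ to the
average if its profile has the form $(qn_1,\dots,qn_t)$, and $0$ otherwise.

Such a profile requires $p=2qk$ with $k=n_1+\dots+n_t$, so the average vanishes
if $2q$ does not divide $p$. By (\ref{count}),
$W(qn_1,\dots,qn_t)=S_{[n_1,\dots,n_t]}$. A walk with range $\{0,\dots,t\}$ has
$\max(N-t,0)$ translates inside $\{1,\dots,N\}$. Therefore, for every $N$,
\begin{equation}
\langle\tr M^{2qk}\rangle=\sum_{t=1}^{k}\max(N-t,0)
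\sum_{\substack{n_1+\dots+n_t=k\\ n_i\ge1}}S_{[n_1,\dots,n_t]} .
\label{finite}
\end{equation}
Dividing by $N$ and letting $N\to\infty$ gives (\ref{main}).

Each walk has exactly one translate that starts at the origin. So $c_k$ counts
the closed walks of length $2qk$ from the origin in which $q$ divides every
$m_i$. In such a walk $q$ divides every visit number $m_v+m_{v+1}$. Conversely,
suppose $q$ divides $m_v+m_{v+1}$ for all $v$ other than the starting site.
Working towards that site from $m_0=0$ and from $m_{t+1}=0$, we find that $q$
divides every $m_i$.\fin

\head{Examples and special cases}. For the sign model with $k=2$, the
contributing profiles are $(4)$ and $(2,2)$. The recursion gives $w(4)=\frac14$
and
\[
w(2,2)=\tfrac32\,w(2,1)=3\,w(2)=\tfrac32\,w(1)=\tfrac32 ,
\]
so $c_2=8(\frac14+\frac32)=14$. For $k=3$ the profiles $(6)$, $(4,2)$, $(2,4)$
and $(2,2,2)$ give $c_3=2+30+30+54=116$. Both values agree with the table in
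\cite{ccm}.

The finer counts with a prescribed starting site, from which \cite{ccm} sets
out, are given by (\ref{rot}) and (\ref{count}). In particular, the enumeration
of Dyck paths by level is the case $v=0$, and is here a consequence of the
argument.

If the $x_j$ are instead uniform on the unit circle (the clock model,
$q=\infty$), every walk of positive length averages to zero, and
$\langle\tr M^p\rangle=0$ for all $p\ge1$. At the other extreme, $q=1$, every
closed walk contributes, so the sum in (\ref{main}) equals $\binom{2k}{k}$ for
all $k\ge1$.

\end{document}
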